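# Beyond Vanishing Interaction: Sharp Gaps between Trained Sequential and Parallel ReLU Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth scaling makes the attention-to-MLP interaction of a standard Transformer block vanish, at rate $L^{-1/2}$ under Depth-μP and $L^{-1}$ under CompleteP. These rates compare two evaluations of one network. We construct an example in which they fail to control the distance between a sequential and a parallel network trained from the same initialization. The example is an unnormalized, infinitely wide Transformer trained by SGD on length-one sequences, with a new token and label at each step. With ReLU and residual multiplier $L^{-\alpha}$, $\frac12\le\alpha\le1$, the final representations after any fixed number $K\ge1$ of updates are at distance $\Theta(L^{-\alpha+(1-\alpha)(1-2^{-K})})$, although the interaction is $O(L^{-\alpha})$. Under Depth-μP, every update halves the exponent. CompleteP is the only scaling in this range at which the interaction rate survives. The example also reveals a cost of order-one interaction. At large depth under CompleteP, an embedding perturbation of size $\rho$ moves the MLP inputs by $\Theta(\rho^{2^{-K}})$ with an order-one coefficient, and by $\Theta(\rho)$ with the standard one. Both effects disappear when the activation has a Lipschitz derivative, and neither is visible in the logits.

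## 1 Introduction

A Transformer block may run its attention and MLP sublayers in sequence or in parallel. Anonymous (2026) study both designs through the family

$$X_{\ell+1}=X_\ell+a\,\mathcal A_\ell(X_\ell)+a\,\mathcal M_\ell(H_\ell),\qquad H_\ell=X_\ell+c\,\mathcal A_\ell(X_\ell). \tag{1}$$

At depth $L$, we take $a=L^{-\alpha}$, where $\alpha=\frac12$ is Depth-μP and $\alpha=1$ is CompleteP. The parallel block has $c=0$, and the standard *tied* block has $c=a$. For activations with a Lipschitz derivative, they prove that the accumulated effect of attention on the MLP of the same block is $O(|c|)$ after one update. They conclude that deep tied blocks act like parallel ones. They also show that $c=\Theta(1)$ keeps second moments bounded.

As that paper notes, its measure holds the weights and the residual stream fixed. Changing $c$ during training also changes every gradient, which leaves two questions:

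> *Do the interaction rates bound the distance between separately trained tied and parallel networks? Is order-one interaction stable under perturbations, as well as bounded?*

For ReLU, both answers can be negative. A perturbation of size $\varepsilon$ switches a fraction of order $\varepsilon$ of the ReLU units, and so changes the backward pass by order $\sqrt\varepsilon$. The update returns this change to the next forward pass along two routes. One crosses layers and has gain $L^{1/2-\alpha}$. The other stays inside a block, passes through the interaction twice, and has gain $c^2L^{\alpha-1}$. Each update therefore acts as

$$\varepsilon\longmapsto\varepsilon+\Gamma\sqrt\varepsilon,\qquad \Gamma=L^{1/2-\alpha}+c^2L^{\alpha-1}. \tag{2}$$

We prove that (2) is correct up to constants in the example of Section 3, for every fixed number of updates and every fixed positive learning-rate coefficient. Our contributions in that example are as follows:

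- **A sharp gap law.** We give matching upper and lower bounds on the distance between two runs that differ in their interaction coefficients or embeddings (Theorem 1).
- **A limit on the interaction bounds.** Under Depth-μP, tied and parallel networks are $\Theta(L^{-2^{-K-1}})$ apart after $K$ updates, while the interaction remains $O(L^{-1/2})$. No single polynomial rate holds for all $K$ (Theorem 2).
- **A cost of retaining interaction.** Among Depth-μP and CompleteP with tied or order-one coefficients, only tied CompleteP has MLP inputs that respond linearly to embedding perturbations at large depth (Corollary 1).

## 2 Related Work

**Depth scaling and parallel blocks.** Depth-μP is due to Yang et al. (2024), with related results by Bordelon et al. (2024), and CompleteP is due to Dey et al. (2025). Parallel blocks were used at scale by Chowdhery et al. (2023). The closest work is Anonymous (2026). We use its model and learning rates, and our Eq. (19) is a later-step version of its one-update response identities. Its theorems concern a different quantity, and our results do not contradict them.

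**Large-depth limits of training.** Our width limit comes from Tensor Programs (Yang & Hu, 2021). Chizat (2025) proves depth convergence rates after a fixed number of steps, assuming blocks with a regular differential, and observes that sequential and parallel arrangements share a limit. Gibson & Reisinger (2026) find that outputs converge faster than hidden states in trained deep ResNets. Our example also separates outputs from hidden states. Here the cause is the jump in the ReLU derivative, and the exponent depends on the number of updates.

**Sensitivity of ReLU networks.** The square root produced by a step function appears in the arc-cosine kernels of Cho & Saul (2009) and in the shattered gradients of Balduzzi et al. (2017). Allen-Zhu et al. (2019) count switched units to bound gradient perturbations from above. Kwok et al. (2025) document the sensitivity of training empirically. We show that the square root compounds across updates, and determine its gain in terms of $\alpha$ and $c$. We know of no earlier bounds of this form.

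## 3 Setup and Gap Measure

**Theoretical setup.** We use the single-head, unnormalized model of Anonymous (2026) on sequences of length one. Attention then reduces to its value map, as it does at the first position of any causal model. The query and key weights receive no gradient. For $0\le\ell<L$, the width-$n$ block is

$$\begin{gathered}v_\ell=W_{V,\ell}x_\ell,\quad h_\ell=x_\ell+cv_\ell,\quad u_\ell=W_{U,\ell}h_\ell,\quad \varphi_\ell=\phi(u_\ell),\\ m_\ell=W_{M,\ell}\varphi_\ell,\qquad x_{\ell+1}=x_\ell+a(v_\ell+m_\ell).\end{gathered} \tag{3}$$

We take $|c|\le1$ and $\alpha\in[\frac12,1]$. Hidden weights start with independent $\mathcal N(0,1/n)$ entries. The activation is either ReLU or *smooth*, meaning that $\phi$ and $\phi'$ are Lipschitz.

Fix $K$. The logits are $f_i=w_i^\top x_L/n$ for $0\le i\le K$. At step $k$, the input is $x_0^k=e_k+e_*$, where $e_k$ embeds a new token and $e_*$ is a frozen positional vector. All $e_k$, $e_*$ and initial $w_i$ are independent $\mathcal N(0,I_n)$ vectors. The loss at step $k$ is $\frac12\sum_i(f_i^k-\mathbf 1_{i=k})^2$.

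For a fixed $\eta>0$, SGD uses learning rate $\eta L^{2\alpha-1}$ for hidden matrices and $\eta/n$ for the readout matrix with rows $w_i/n$. No token repeats, so the embedding learning rate is irrelevant. Two scales recur:

$$\sigma=\sqrt L\,a=L^{1/2-\alpha},\qquad \nu=\frac1{La}=L^{\alpha-1}.$$

The random increments accumulate to size $\sigma$, and one update changes a hidden matrix by order $\eta\nu$. Both scales lie in $[a,1]$, and $a=\nu\sigma^2$.

**Gap between two runs.** A second network, marked by tildes, starts from the same hidden weights, readout and positional vector. It has coefficient $\tilde c$ and embeddings $\tilde e_k=\sqrt{1-\rho^2}\,e_k+\rho e_k'$, where the $e_k'$ are new standard Gaussian vectors. We assume $|c|\le|\tilde c|\le1$ and $0\le\rho\le\frac12$, and set

$$\Delta=|c-\tilde c|+\rho.$$

With $\|z\|_n^2=z^\top z/n$, define

$$\mathcal D_K=\lim_{n\to\infty}\|x_L^K-\tilde x_L^K\|_n,\qquad \mathcal H_K^2=\lim_{n\to\infty}\frac1L\sum_{\ell<L}\|h_\ell^K-\tilde h_\ell^K\|_n^2.$$

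These measure the gaps in the final representation and in the MLP inputs after $K$ updates. The accumulated interaction of Anonymous (2026) is

$$\mathcal I_K=\lim_{n\to\infty}\Big\|a\sum_{\ell<L}W_{M,\ell}^K\big[\phi(W_{U,\ell}^Kh_\ell^K)-\phi(W_{U,\ell}^Kx_\ell^K)\big]\Big\|_n.$$

Limits are in probability at fixed $L$. Lemma 3 shows that they exist and are deterministic. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$, $\eta$ and $\phi$.

## 4 The Gap at Initialization

Before training, the forward pass uses $\phi$ but not $\phi'$. The gap then has exactly the order of the known interaction bound.

**Proposition 1 (Initial gap).** *For ReLU and $\rho=0$, we have $\mathcal D_0\asymp\sigma|c-\tilde c|$.*

For tied and parallel blocks, this is $L^{-1/2}$ under Depth-μP and $L^{-3/2}$ under CompleteP. The initialization rates of Anonymous (2026) are therefore exact for separately propagated networks in this example. The proof is in Appendix C.1.

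## 5 The Gap after $K$ Parameter Updates

**Stability and interaction.** We first show that the usual diagnostics remain well behaved, for ReLU as well as for smooth activations.

**Proposition 2 (Bounded fields and small interaction).** *For either activation class, all forward and backward fields through step $K$ have limiting norm $O(1)$. Moreover, $\mathcal I_K\lesssim|c|$, and the limiting logits of the two runs differ by $O(|c-\tilde c|)$.*

**The gap law.** The representations of the two runs can nevertheless separate much faster.

**Theorem 1 (Sharp gap law).** *Fix $K\ge0$ and $\eta>0$, and let $\Gamma=\sigma+\nu c^2$. For ReLU, there is $L_0=L_0(K,\eta)$ such that, for all $L\ge L_0$,*

$$\mathcal H_K\asymp\Delta+\Gamma^{\,2-2^{1-K}}\Delta^{2^{-K}}. \tag{4}$$

*For a smooth activation, $\mathcal H_K\asymp\Delta$ and $\mathcal D_K\lesssim\Delta$.*

*Proof sketch.* In the width limit, every field in the residual space is a linear combination of Gaussian variables. Its coefficients are Lipschitz in $c$, uniformly in depth. The gap is therefore governed by how closely the Gaussian variables of the two runs agree. Switched units create a new Gaussian component in the backward pass, whose variance is comparable to their fraction. We compute the coefficient with which this component enters the next forward pass and show that it does not cancel. Appendices A–C give the full proof. □

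**Remark 1.** Eq. (4) drives every perturbation smaller than $\Gamma^2$ toward that level. Up to constants, the ratio $\Gamma^2/\mathcal H_K$ is replaced by its square root at each update.

**Tied versus parallel blocks.** Taking $c=0$ and $\tilde c=a$ answers the first question.

**Theorem 2 (Tied–parallel gap).** *Let $\phi$ be ReLU, $\rho=0$, $c=0$ and $\tilde c=L^{-\alpha}$. For each fixed $K\ge1$ and all $L\ge L_0(K,\eta)$,*

$$\mathcal D_K\asymp\mathcal H_K\asymp L^{-\alpha+(1-\alpha)(1-2^{-K})}. \tag{5}$$

Table 1: Tied versus parallel networks after a fixed number $K\ge1$ of updates.

| Scaling | Interaction of tied network | $\mathcal D_K$, smooth | $\mathcal D_K$, ReLU |
|---|---|---|---|
| Depth-μP | $O(L^{-1/2})$ | $O(L^{-1/2})$ | $\Theta(L^{-2^{-K-1}})$ |
| CompleteP | $O(L^{-1})$ | $O(L^{-1})$ | $\Theta(L^{-1})$ |

For every $\alpha<1$, a single update makes the gap polynomially larger than the interaction. Under Depth-μP, the first three updates give $L^{-1/4}$, $L^{-1/8}$ and $L^{-1/16}$. Any general theorem that compares trained tied and parallel ReLU networks must allow these rates.

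**Order-one interaction.** We next keep the architecture fixed and perturb only the embeddings.

**Corollary 1 (Sensitivity to perturbations).** *Let $\phi$ be ReLU, $c=\tilde c$, $0<\rho\le\frac12$ and $L\ge\max\{L_0,1/\rho\}$. Then:*

1. *Under Depth-μP, $\mathcal H_K\asymp\rho^{2^{-K}}$ for every $c\in[-1,1]$.*
2. *Under CompleteP, $\mathcal H_K\asymp\rho+(c^4)^{1-2^{-K}}\rho^{2^{-K}}$ for $K\ge1$. This is $\Theta(\rho)$ for tied or parallel blocks, and $\Theta(\rho^{2^{-K}})$ when $|c|\asymp1$.*

CompleteP suppresses the route across layers, since $\sigma\to0$. An order-one coefficient opens the route inside the block. In this example, order-one weight updates and order-one interaction together rule out Lipschitz dependence of the trained MLP inputs on the embeddings.

## 6 Conclusion

A vanishing interaction and a small distance between trained networks are different properties. In our example, they have the same rate for smooth activations and under CompleteP. For ReLU at any other $\alpha\in[\frac12,1)$, the distance is polynomially larger, with the exact exponent (5). The same mechanism shows that an order-one coefficient can preserve bounded moments while removing Lipschitz stability.

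**Limitations.** The results concern length-one sequences, plain SGD and no normalization. Width tends to infinity before depth, and constants depend on $K$ and $\eta$. The lower bounds constrain any general theorem covering this example, whereas the upper bounds are proved only for the example. The tied–parallel gap still tends to zero for each fixed $K$. Since the logits remain close, we make no claim that either design achieves a better loss.

**Future directions.** Tracking the constants in $K$ would show whether the Depth-μP gap reaches order one after about $\log\log L$ updates. It would also be useful to know whether the discontinuity of sign-normalized updates produces a similar law for smooth activations.

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- Anonymous. Beyond stability: Attention-to-MLP interaction in infinite-depth Transformers. arXiv:2612.26055, 2026.
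- D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.
- B. Bordelon, L. Noci, M. B. Li, B. Hanin, C. Pehlevan. Depthwise hyperparameter transfer in residual networks: Dynamics and scaling limit. *ICLR*, 2024.
- L. Chizat. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.
- Y. Cho, L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- A. Chowdhery et al. PaLM: Scaling language modeling with pathways. *JMLR*, 2023.
- N. Dey et al. Don't be lazy: CompleteP enables compute-efficient deep transformers. *NeurIPS*, 2025.
- W. Gibson, C. Reisinger. Outputs converge faster than hidden states in trained deep ResNets. arXiv:2611.36345, 2026.
- D. Kwok, G. S. Altıntaş, C. Raffel, D. Rolnick. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. *ICML*, 2025.
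- G. Yang, E. J. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. *ICML*, 2021.
- G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor programs VI: Feature learning in infinite depth neural networks. *ICLR*, 2024.

## A Mean-Field Limit

This appendix derives the joint width limit of the two runs. We omit the layer index when it is $\ell$.

### A.1 Backward pass and mean-field dynamics

Let $\chi_i^k=f_i^k-\mathbf 1_{i=k}$ and $\delta x_L^k=\sum_i\chi_i^kw_i^k$. The scaled backward pass is

$$\begin{gathered}\delta\varphi=W_M^\top\delta x_{\ell+1},\quad \delta u=\phi'(u)\odot\delta\varphi,\quad \delta h=W_U^\top\delta u,\\ \delta v=\delta x_{\ell+1}+c\,\delta h,\quad q=W_V^\top\delta v,\quad \delta x_\ell=\delta x_{\ell+1}+a(\delta h+q).\end{gathered} \tag{6}$$

For $\theta=V,U,M$, let $(z_\theta,y_\theta)$ be $(x,\delta v)$, $(h,\delta u)$ and $(\varphi,\delta x_{\ell+1})$, respectively. The updates are

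$$W_\theta^{k+1}=W_\theta^k-\frac{\eta\nu}{n}y_\theta^kz_\theta^{k\top},\qquad w_i^{k+1}=w_i^k-\eta\chi_i^kx_L^k.$$

We use the following result (Yang & Hu, 2021, Definition G.3 and Theorem G.4).

**Master Theorem.** *Consider a finite program built from initial vectors with i.i.d. Gaussian coordinates, products with independent $\mathcal N(0,1/n)$ matrices and their transposes, coordinate averages, and pseudo-Lipschitz coordinatewise maps. Coordinate averages of pseudo-Lipschitz functions of its vectors converge almost surely to expectations of scalar representatives.*

*A product $Wz$ is represented by a centered Gaussian variable plus $\sum y\,\mathbb E[\partial z/\partial\zeta]$. The sum runs over earlier products $W^\top y$, with Gaussian parts $\zeta$. The Gaussian parts of $Wz$ and $Wz'$ have covariance $\mathbb E[zz']$. Those of different matrices or orientations are independent of each other and of the initial vectors. The same rules hold with $W$ and $W^\top$ exchanged.*

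From now on, symbols denote representatives, and $\|\cdot\|$ is the $L^2$ norm. We call the Gaussian variables *generators*. The *global* generators are $e_k,e_*$ and the initial $w_i$. Each layer has six independent families $\xi_\theta,\zeta_\theta$, with

$$\mathbb E[\xi_\theta^k\xi_\theta^s]=\mathbb E[z_\theta^kz_\theta^s],\qquad \mathbb E[\zeta_\theta^k\zeta_\theta^s]=\mathbb E[y_\theta^ky_\theta^s]. \tag{7}$$

Each family also contains the corresponding generators of the second run. Eq. (7) holds with tildes on either or both factors.

Substituting the cumulative updates replaces the matrix products in (3) and (6) by

$$\begin{aligned}v^k&=\xi_V^k+\sum_{s<k}A_V^{ks}\delta v^s,& q^k&=\zeta_V^k+\sum_{s\le k}B_V^{ks}x^s,\\ u^k&=\xi_U^k+\sum_{s<k}A_U^{ks}\delta u^s,& \delta h^k&=\zeta_U^k+\sum_{s\le k}B_U^{ks}h^s,\\ m^k&=\xi_M^k+\sum_{s<k}A_M^{ks}\delta x_{\ell+1}^s,& \delta\varphi^k&=\zeta_M^k+\sum_{s\le k}B_M^{ks}\varphi^s,\end{aligned} \tag{8}$$

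where

$$A_\theta^{ks}=[z_\theta^k:\zeta_\theta^s]-\eta\nu\,\mathbb E[z_\theta^kz_\theta^s],\qquad B_\theta^{ks}=[y_\theta^k:\xi_\theta^s]-\eta\nu\,\mathbf 1_{s<k}\mathbb E[y_\theta^ky_\theta^s]. \tag{9}$$

Here $[z:g]$ is the expected symbolic derivative of $z$ with respect to the generator $g$. Neither run depends symbolically on the generators of the other, so each obeys its own copy of these equations. The readout satisfies

$$f_i^k=[x_L^k:w_i]-\eta\sum_{s<k}\chi_i^s\,\mathbb E[x_L^sx_L^k],\qquad \delta x_L^k=\sum_i\chi_i^k\Big(w_i-\eta\sum_{s<k}\chi_i^sx_L^s\Big). \tag{10}$$

There are two kinds of fields.

- The *stream fields* $x,v,h,m,\delta x,\delta h,\delta v,q$ are linear combinations of global generators and the families $\xi_V,\xi_M,\zeta_U,\zeta_V$. For these fields, $[z:g]$ is simply a coefficient.
- The *local fields* $u,\varphi,\delta\varphi,\delta u$ are functions of $(\xi_U,\zeta_M)$ at their own layer.

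For local fields, Gaussian integration by parts gives

$$\begin{aligned}([\varphi^k:\zeta_M^s])_{s<k}&=\operatorname{Cov}(\zeta_M^{<k})^{-1}\,\mathbb E[\varphi^k\zeta_M^{<k}],\\ ([\delta u^k:\xi_U^s])_{s\le k}&=\operatorname{Cov}(\xi_U^{\le k})^{-1}\,\mathbb E[\delta u^k\xi_U^{\le k}].\end{aligned} \tag{11}$$

For ReLU, we take (11) as the definition. The next lemma shows that the inverses exist.

### A.2 Nondegeneracy and the local law

**Lemma 1 (Fresh components).** *The fields $x_\ell^k,h_\ell^k$ have coefficient $1$ on $e_k$, and $\delta x_\ell^k$ has coefficient $-1$ on $w_k$. Neither generator occurs in an earlier pass. Each of $\xi_U^k,\tilde\xi_U^k,\zeta_M^k,\tilde\zeta_M^k$ has conditional variance at least one, given all members of its family from earlier steps of both runs.*

*Proof.* In forward pass $k$, the fields $v^k,m^k$ consist of a layer generator and fields from earlier passes. This proves the claim about $e_k$.

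Induction in (10) gives $f_i^k=0$ for $i\ge k$. Hence $\chi_k^k=-1$, $\chi_i^k=0$ for $i>k$, and $w_k$ first appears in $\delta x_L^k$. The increments $\delta h^k,q^k$ do not contain it.

By (7), the conditional variance of $\xi_U^k$ is the squared distance from $h^k$ to the span of the earlier $h^s,\tilde h^s$. Its component $e_k$ makes this at least one. The other three cases use $\tilde e_k$ and $w_k$ in the same way. □

In particular, the covariance matrices in (11) have determinant at least one, and each $u^k$ has a density bounded by one.

Let $Z=(u^0,\delta\varphi^0,u^1,\delta\varphi^1,\ldots)$, truncated at any point, and let $g=(\xi_U^0,\zeta_M^0,\ldots)$ be the matching generators. Their law is determined by

$$\pi=\big(\operatorname{Cov}(\xi_U),\operatorname{Cov}(\zeta_M),A_U,B_M\big).$$

**Lemma 2 (Local law).** *Suppose the entries of $\pi$ are $O(1)$ and both determinants are at least one. Then:*

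1. *We have $1+|Z|\asymp1+|g|$, and $Z$ has a density at most $Ce^{-|Z|^2/C}$.*
2. *For each fixed measurable $F$ of polynomial growth, $\mathbb EF(Z)$ and $\mathbb E[F(Z)g_i]$ are $C^2$ in $\pi$, with bounded derivatives.*
3. *If $A_U,B_M=O(\nu)$, the responses (11) are $O(\nu)$. Their derivatives are $O(\nu)$ in the covariances and $O(1)$ in $A_U,B_M$.*

*Proof.* By (8), each coordinate of $Z$ is the matching coordinate of $g$ plus a function of earlier coordinates, of at most linear growth. Thus $g\mapsto Z$ preserves Lebesgue measure and $1+|Z|\asymp1+|g|$.

The inverse map is

$$\xi_U^k=u^k-\sum_{s<k}A_U^{ks}\phi'(u^s)\delta\varphi^s,\qquad \zeta_M^k=\delta\varphi^k-\sum_{s\le k}B_M^{ks}\phi(u^s).$$

It is affine in $(A_U,B_M)$ at fixed $Z$. The density of $Z$ is the Gaussian density evaluated at this inverse. The density and its first two $\pi$-derivatives are therefore at most $Ce^{-|Z|^2/C}$. This proves the first two claims without differentiating $\phi'$.

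When $A_U=B_M=0$, we have $u=\xi_U$ and $\delta\varphi=\zeta_M$. Independence and centering then make both responses vanish, for all covariances. The third claim follows from the mean value theorem. □

### A.3 Convergence

**Lemma 3 (Joint width limit).** *For either activation class and fixed $L$, all normalized inner products of fields from the two runs, and all logits, converge in probability to their mean-field values. This includes the extra forward evaluations defining $\mathcal I_K$.*

*Proof.* For smooth $\phi$, apply the Master Theorem to the program containing both runs.

For ReLU, define $\phi_\beta(0)=0$ and $\phi_\beta'(u)=\min\{1,\max\{0,u/\beta\}\}$. The mean-field system for $\phi_\beta$ converges to the ReLU system as $\beta\to0$, by induction over its finitely many operations. Indeed, the matrices being inverted have determinant at least one. Each Gaussian integrand has polynomial growth and converges wherever no preactivation is zero, an event of probability one. Representing the generators by covariance square roots allows dominated convergence.

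Now run the ReLU and $\phi_\beta$ programs from the same finite-width initialization. We claim that corresponding quantities approach each other when $n\to\infty$ and then $\beta\to0$.

The initial matrices have operator norm at most $3$ with probability tending to one. Also, $|\phi-\phi_\beta|\le\beta/2$. Every operation other than multiplication by $\phi'$ is therefore continuous in the normalized norms.

For $r>2\beta$, the values $\phi'(u_i)$ and $\phi_\beta'(u_{\beta,i})$ agree unless $|u_{\beta,i}|\le r$ or $|u_i-u_{\beta,i}|>r/2$. By the density bound, the exceptional fraction is asymptotically at most

$$4r+4\|u-u_\beta\|_n^2/r^2.$$

The limiting empirical fourth moment of $\delta\varphi_\beta$ stays bounded as $\beta\to0$. Cauchy–Schwarz controls the contribution of the exceptional coordinates to $\delta u-\delta u_\beta$. Taking $r\to0$ last proves the claim. □

## B Depth-Uniform Bounds for One Run

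### B.1 Fields, coefficients and their derivatives

**Lemma 4 (Joint stability).** *Through step $K$, the following hold uniformly in $L$, $\alpha$ and $c$.*

1. *All field norms and all $\chi_i^k$ are $O(1)$, and all $A_\theta^{ks},B_\theta^{ks}$ are $O(\nu)$.*
2. *The fields $x_\ell,\delta x_\ell$ have coefficients $O(1)$ on global generators and $O(a)$ on layer generators. The other stream fields obey the same bounds, except that coefficients at their own layer are $O(1)$.*
3. *The $c$-derivatives of these coefficients, of $A,B,\chi$, and of the generator covariances obey the same respective bounds.*

*Proof.* We induct over passes, using $a\nu=1/L$ and $a^2\le1/L$. Unrolling (8) gives

$$x_\ell^k=x_0^k+a\sum_{j<\ell}\Big(\xi_{V,j}^k+\xi_{M,j}^k+\sum_{s<k}\big(A_{V,j}^{ks}\delta v_j^s+A_{M,j}^{ks}\delta x_{j+1}^s\big)\Big), \tag{12}$$

$$\delta x_{\ell+1}^k=\delta x_L^k+a\sum_{j>\ell}\Big(\zeta_{U,j}^k+\zeta_{V,j}^k+\sum_{s\le k}\big(B_{U,j}^{ks}h_j^s+B_{V,j}^{ks}x_j^s\big)\Big). \tag{13}$$

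*Forward pass.* Set

$$\mu_j=\|x_j^k\|+\|\varphi_j^k\|+\nu^{-1}\sum_{s<k}\big(|A_{V,j}^{ks}|+|A_{M,j}^{ks}|\big),\qquad N_\ell^2=1+\frac1L\sum_{j<\ell}\mu_j^2.$$

The Gaussian increments in (12) are independent across layers. Hence $\|x_\ell^k\|\lesssim N_\ell$, and the coefficients of $x_\ell^k$ at layer $\ell$ are $O(aN_\ell)$.

Eqs. (8)–(9) now give, in order,

$$A_V^{ks}=O(\nu N_\ell),\quad \|h^k\|\lesssim N_\ell,\quad [h^k:\zeta_U^s]=O(\nu N_\ell),\quad A_U^{ks}=O(\nu N_\ell),\quad \|\varphi^k\|\lesssim N_\ell.$$

Since $\xi_U$ and $\zeta_M$ are independent,

$$\mathbb E[\varphi^k\zeta_M^s]=\mathbb E\big[(\phi(u^k)-\phi(\xi_U^k))\zeta_M^s\big]=O(\nu N_\ell).$$

Thus $A_M^{ks}=O(\nu N_\ell)$ by (11). We conclude that $\mu_\ell\lesssim N_\ell$, and the discrete Grönwall inequality gives $N_\ell\lesssim1$.

In (12), a layer coefficient is then $O(a+La^2\nu+a\nu)=O(a)$, and a global coefficient is $O(1)$. Eq. (8) gives the bounds for $v,h,m$, and (10) gives those for $\chi^k$ and $\delta x_L^k$.

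*Backward pass.* Redefine

$$\mu_j=\|\delta u_j^k\|+\|\delta v_j^k\|+\nu^{-1}\sum_{s\le k}\big(|B_{U,j}^{ks}|+|B_{V,j}^{ks}|\big),\qquad N_\ell^2=1+\frac1L\sum_{j>\ell}\mu_j^2.$$

By (13), $\|\delta x_{\ell+1}^k\|\lesssim N_\ell$, and its coefficients at layer $\ell$ are $O(aN_\ell)$. Hence $B_M^{ks}=O(\nu N_\ell)$ and $\|\delta u^k\|\lesssim N_\ell$. Moreover,

$$\mathbb E[\delta u^k\xi_U^s]=\mathbb E[\phi'(u^k)\zeta_M^k\xi_U^s]+O(\nu N_\ell).$$

In this expectation, replace $\zeta_M^k$ by its regression on $\zeta_M^{<k}$. The residual is independent of the other factors, and the regression coefficients are $O(N_\ell)$.

For $t<k$, the quantity $\mathbb E[\phi'(u^k)\zeta_M^t\xi_U^s]$ involves only parameters already bounded. It vanishes when $A_U=B_M=0$, so Lemma 2 makes it $O(\nu)$. Therefore $B_U^{ks}=O(\nu N_\ell)$.

It follows that $\|\delta v^k\|\lesssim N_\ell$, that $[\delta v^k:\xi_V^s]=O(\nu N_\ell)$, and that $B_V^{ks}=O(\nu N_\ell)$. Grönwall's inequality applies again, and the coefficient bounds follow from (13) and (8).

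*Derivatives.* By Lemma 2, all deterministic quantities are differentiable in $c$. Write $\partial$ for this derivative and repeat the induction, with all values now bounded.

For forward pass $k$, let $\mu_j$ be the sum of $\nu^{-1}|\partial A_{\theta,j}^{ks}|$ and $|\partial\,\mathbb E[\xi_{\theta,j}^k\xi_{\theta,j}^s]|$, over $\theta\in\{V,M\}$ and the valid $s$. Put $N_\ell=1+L^{-1}\sum_{j<\ell}\mu_j$.

Differentiating (12), a global coefficient of $x_\ell^k$ has derivative $O(N_\ell)$. A coefficient at layer $i$ has derivative $O(aN_\ell+a\mu_i\mathbf 1_{i<\ell})$. For stream fields,

$$\mathbb E[zz']=\sum_F[z:F]^\top\operatorname{Cov}(F)\,[z':F], \tag{14}$$

where $F$ ranges over the independent families and global generators. The product rule and $a^2\le1/L$ give $\partial\,\mathbb E[x_\ell^kx_\ell^s]=O(N_\ell)$.

Eqs. (8), (9) and (14) then give, in order,

$$\partial A_V^{ks}=O(\nu N_\ell),\qquad \partial\,\mathbb E[h^kh^s]=O(N_\ell),\qquad \partial A_U^{ks}=O(\nu N_\ell).$$

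Lemma 2 yields $\partial\,\mathbb E[\varphi^k\varphi^s]=O(N_\ell)$ and $\partial A_M^{ks}=O(\nu N_\ell)$. Thus $\mu_\ell\lesssim N_\ell$, and Grönwall's inequality closes the pass. Eq. (10) handles the readout.

For the backward pass, define $\mu_j$ from $B_U,B_V$ and the covariances of $\zeta_U^k,\zeta_V^k$, and sum over $j>\ell$. Eqs. (13)–(14) give $\partial\,\mathbb E[\delta x_{\ell+1}^k\delta x_{\ell+1}^s]=O(N_\ell)$, and hence $\partial B_M^{ks}=O(\nu N_\ell)$. Lemma 2 gives $\partial\,\mathbb E[\delta u^k\delta u^s]=O(N_\ell)$ and $\partial B_U^{ks}=O(\nu N_\ell)$. Finally, (8), (9) and (14) give $\partial\,\mathbb E[\delta v^k\delta v^s]=O(N_\ell)$ and $\partial B_V^{ks}=O(\nu N_\ell)$. Grönwall's inequality finishes the proof. □

### B.2 Proof of Proposition 2

The field bounds are part of Lemma 4. Each run's logits depend only on its own coefficient, so the logit bound follows from $\partial\chi=O(1)$.

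For the interaction, evaluate the trained MLP of layer $\ell$ at $h(t)=x^K+tv^K$, with $t$ between $0$ and $c$. This evaluation obeys (8)–(9), and $h(t)$ has coefficient one on $e_K$. Its second moments have bounded $t$-derivatives, while $A_U^{Ks}(t)$ is affine with slope $O(\nu)$.

It follows that $\|\varphi(c)-\varphi(0)\|\lesssim|c|$. Lemma 2 also gives $|A_M^{Ks}(c)-A_M^{Ks}(0)|\lesssim\nu|c|$. The Gaussian parts of $m(c)-m(0)$ are independent across layers. Therefore

$$\mathcal I_K\lesssim a\sqrt L\,|c|+aL\nu|c|\lesssim|c|.\qquad\square$$

## C Analysis of the Gap

Write $Dz=z-\tilde z$. Define $\varepsilon_{-1}=0$ and

$$\varepsilon_k=\Delta+\Gamma\sqrt{\varepsilon_{k-1}}. \tag{15}$$

This sequence is nondecreasing and bounded. If $\Delta\ge\Gamma^2$, then $\varepsilon_k\asymp\Delta$. Otherwise, $\varepsilon_k\asymp\Gamma^2(\Delta/\Gamma^2)^{2^{-k}}$. Thus $\varepsilon_K$ has the order of the right side of (4).

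### C.1 The direct gap and initialization

Let $\tau_{k,\ell}$ be the $L^2$ distance from $\tilde h_\ell^k$ to the span of $h_\ell^k$ and all $h_\ell^s,\tilde h_\ell^s$ with $s<k$.

**Lemma 5 (Direct gap).** *For either activation class, $\|Dh_\ell^k\|\ge\tau_{k,\ell}\gtrsim\Delta$.*

*Proof.* Consider $z=\tilde h^k-\beta h^k-W$, where $W$ is a combination of the earlier $h^s,\tilde h^s$. Put $\bar\rho=\sqrt{1-\rho^2}$. The coefficients of $z$ on $e_k'$ and $e_k$ are $\rho$ and $\bar\rho-\beta$.

Its component in the family $\xi_{V,\ell}$ is $\tilde c\tilde\xi_V^k-\beta c\xi_V^k$ plus earlier members. By (7), this has the same norm as $\tilde c\tilde x^k-\beta cx^k$ plus a combination of earlier $x^s,\tilde x^s$. That field has coefficient $\tilde c\bar\rho-\beta c$ on $e_k$. Hence

$$\|z\|\ge\max\{\rho,\ |\bar\rho-\beta|,\ |\tilde c\bar\rho-\beta c|\}. \tag{16}$$

The claim follows from $\bar\rho|\tilde c-c|\le|\tilde c\bar\rho-\beta c|+|\beta-\bar\rho|$. □

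*Proof of Proposition 1.* At step zero, independence gives

$$\|Dx_{\ell+1}\|^2=(1+a^2)\|Dx_\ell\|^2+a^2\|D\varphi_\ell\|^2.$$

The pair $(u,\tilde u)$ is centered Gaussian, and ReLU satisfies $u=\phi(u)-\phi(-u)$. By symmetry, $\frac12\|Dh\|\le\|D\varphi\|\le\|Dh\|$. Also, $\Delta\lesssim\|Dh\|\lesssim\Delta+\|Dx\|$. Since $Dx_0=0$, summation and Grönwall's inequality give $\mathcal D_0^2\asymp La^2\Delta^2$. □

### C.2 Upper bounds

Let $X_k,H_k,Y_k$ be the maxima over layers of $\|Dx^k\|,\|Dh^k\|,\|D\delta x^k\|$, respectively. Set

$$Q_k=\Delta+\max_{s\le k}H_s+\max_{s<k}Y_s.$$

Empty maxima are zero. Lemma 4 gives $Q_k\lesssim1$.

**Lemma 6 (Local upper bound).** *For ReLU,*

$$\|D\delta u_\ell^k\|\lesssim\sqrt{Q_k}+\|D\delta x_{\ell+1}^k\|.$$

*For smooth $\phi$, the same bound holds with $Q_k$ in place of $\sqrt{Q_k}$.*

*Proof.* Let $g=(\xi_U^{\le k},\zeta_M^{<k})$. By (7), $\|Dg\|\lesssim Q_k$. Since $\operatorname{Cov}(g)$ has bounded inverse, Gaussian regression gives

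$$Dg=\Theta g+\Theta'\omega,\qquad |\Theta|+|\Theta'|\lesssim Q_k,$$

where $\omega$ is a standard Gaussian vector independent of $g$. Put $S=1+|g|+|\omega|$. The local fields of both runs through $u^k$ are $O(S)$ pointwise. Their coefficients $A_U,B_M$ differ by $O(\Delta)$.

For ReLU, suppose that $u^t$ and $\tilde u^t$ have the same sign for every $t<s$. Then (8) gives $|Du^s|\le C_0Q_kS$. By induction, all signs agree outside

$$\mathcal B=\bigcup_{s\le k}\{|u^s|\le C_0Q_kS\}.$$

We claim that $\mathbb E[S^2\mathbf 1_{\mathcal B}]\lesssim Q_k$. This is immediate if $Q_k$ exceeds a small constant. Otherwise, write $S\lesssim|u^s|+S'$, where $S'$ is one plus the norms of $\omega$ and the other coordinates of $Z$. The $s$th event then implies $|u^s|\lesssim Q_kS'$. Integrating first over $u^s$, using the density bound of Lemma 2, proves the claim.

Gaussian regression also gives $\mathbb E[(\delta\varphi^k)^2\mid g,\omega]\lesssim S^2$. Consequently,

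$$\|Du^s\|\lesssim\sqrt{Q_k}\quad(s\le k),\qquad \big\|(\phi'(u^k)-\phi'(\tilde u^k))\delta\varphi^k\big\|\lesssim\sqrt{Q_k}.$$

The remaining part of $D\delta u^k$ is $\phi'(\tilde u^k)D\delta\varphi^k$, and

$$\|D\delta\varphi^k\|\lesssim\|D\delta x_{\ell+1}^k\|+\Delta+\sum_{s\le k}\|Du^s\|.$$

This proves the ReLU bound.

For smooth $\phi$, use $|D\delta u^s|\lesssim|D\delta\varphi^s|+|Du^s||\delta\varphi^s|$. Induction gives $|Du^s|\lesssim Q_kS^{s+1}$ everywhere. Taking moments proves the second bound. □

**Lemma 7 (Upper gap bounds).** *For ReLU, $H_k\lesssim\varepsilon_k$ and $X_k\lesssim\Delta+\sigma\sqrt{\varepsilon_{k-1}}$. For smooth $\phi$, $H_k+X_k\lesssim\Delta$.*

*Proof.* Let $P_k$ be the largest norm $\|Dz\|$ over all fields through backward pass $k$, with $P_{-1}=0$.

For $z=x_\ell^k$ or $\delta x_\ell^k$, split $Dz$ into changes of coefficients and changes of generators. Lemma 4 and independence of the families give

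$$\|Dz\|^2\lesssim\Delta^2+a^2\sum_g\|Dg\|^2, \tag{17}$$

where the sum runs over layer generators occurring in $z$.

By (7)–(8), $\|Dh_j^k\|+\|D\varphi_j^k\|\lesssim\Delta+\|Dx_j^k\|+P_{k-1}$. The step-$k$ layer generators in $x_\ell^k$ come only from layers $j<\ell$. Eq. (17) and Grönwall's inequality therefore yield

$$X_k\lesssim\Delta+\sigma P_{k-1}.$$

Next, (6)–(8) give

$$\begin{aligned}\|Dh^k\|&\lesssim\Delta+X_k+|c|\nu\sum_{s<k}\|D\delta v^s\|,\\ \|D\delta v^s\|&\lesssim\Delta+\|D\delta x_{\ell+1}^s\|+|c|\,\|D\delta u^s\|+\max_{t\le s}H_t.\end{aligned}$$

Combining these,

$$H_k\lesssim\Delta+X_k+\max_{s<k}(H_s+Y_s)+\nu c^2P_{k-1}.$$

In $\delta x_{\ell+1}^k$, the generators of backward pass $k$ come only from layers $j>\ell$. For ReLU, Lemma 6, Eq. (17) and backward Grönwall give

$$Y_k\lesssim\Delta+\sigma\big(X_k+P_{k-1}+\sqrt{Q_k}\big).$$

Finally, (8) gives $P_k\lesssim P_{k-1}+X_k+Y_k+\sqrt{Q_k}$.

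Induction on $k$ now proves, in order,

$$X_k\lesssim\Delta+\sigma\sqrt{\varepsilon_{k-1}},\qquad Q_k\lesssim\varepsilon_k,\qquad Y_k\lesssim\Delta+\sigma\sqrt{\varepsilon_k},\qquad P_k\lesssim\sqrt{\varepsilon_k}.$$

For smooth $\phi$, the same inequalities hold with $Q_k$ in place of $\sqrt{Q_k}$, and every quantity is $O(\Delta)$. □

### C.3 Switched units create a new Gaussian component

For the rest of the lower-bound argument, $\phi$ is ReLU.

**Lemma 8 (Local lower bound).** *Let $W$ be any linear combination of $\delta u_\ell^s,\delta\tilde u_\ell^s$ with $s<k$. For all real $b,\tilde b$,*

$$\|b\,\delta u_\ell^k-\tilde b\,\delta\tilde u_\ell^k-W\|^2\gtrsim\min\{b^2,\tilde b^2\}\,\tau_{k,\ell}.$$

*Proof.* Let $\mathcal P$ be generated by the members of $\xi_U,\zeta_M$ from steps before $k$ in both runs. Write $\tau=\tau_{k,\ell}\lesssim1$. By (7) and Lemma 1,

$$u^k=\mu+\varsigma G_1,\qquad \tilde u^k=\mu'+\beta u^k+\tau G_2.$$

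Here $\mu,\mu'$ are $\mathcal P$-measurable, $1\le\varsigma\le C$ and $|\beta|\le C$. The variables $G_1,G_2$ are standard Gaussians, independent of each other and of $\mathcal P$. Since $\|\mu\|\lesssim1$, we have $|\mu|\le C$ with probability at least $\frac12$.

If $\mu'\ge0$, the event $\{-\tau<u^k<0,\ G_2>|\beta|\}$ forces $\tilde u^k>0$. If $\mu'<0$, the event $\{0<u^k<\tau,\ G_2<-|\beta|\}$ forces $\tilde u^k<0$. When $|\mu|\le C$, either event has conditional probability at least a constant times $\tau$. Hence

$$\mathbb P(u^k\tilde u^k<0)\gtrsim\tau.$$

Now condition on $\mathcal P,\xi_U^k,\tilde\xi_U^k$. This fixes $W$ and both signs. When the signs differ, one of $\delta u^k,\delta\tilde u^k$ is zero. The other is its generator, $\zeta_M^k$ or $\tilde\zeta_M^k$, plus a fixed quantity. By Lemma 1, the expression in the statement then has conditional variance at least $\min\{b^2,\tilde b^2\}$. Taking expectations finishes the proof. □

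Let $z,\tilde z$ be corresponding stream fields of forward pass $k+1$. Put $b_j=[z:\zeta_{U,j}^k]$ and $\tilde b_j=[\tilde z:\tilde\zeta_{U,j}^k]$. Let $W$ be any combination of stream fields from earlier forward passes. For $\beta\ge\frac12$, we obtain

$$\|\tilde z-\beta z-W\|^2\gtrsim\sum_j\min\{b_j^2,\tilde b_j^2\}\,\tau_{k,j}. \tag{18}$$

Indeed, the component in family $\zeta_{U,j}$ is $\tilde b_j\tilde\zeta_{U,j}^k-\beta b_j\zeta_{U,j}^k$ plus earlier members. Eq. (7) and Lemma 8 bound its norm, and different families are orthogonal.

For $z=h_\ell^{k+1}$, Eq. (18) also holds with $\tau_{k+1,\ell}^2$ on the left. The remaining values $\beta<\frac12$ give distance at least $\frac13$ by (16), while the right side of (18) is $O(1)$.

### C.4 The two routes back to the forward pass

Fix $k<K$. Abbreviate $A_{\theta,\ell}=A_{\theta,\ell}^{k+1,k}$, and set

$$R_\ell=a\sum_{i<\ell}(A_{V,i}+A_{M,i}).$$

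By (13), both $\zeta_{U,j}^k$ and $\zeta_{V,j}^k$ have coefficient $a\mathbf 1_{j>i}$ in $\delta x_{i+1}^k$. In $\delta v_i^k$, the generator $\zeta_{U,j}^k$ has the additional coefficient $c\mathbf 1_{j=i}$. Substitution into (12) and (9) gives

$$\begin{aligned}A_{V,\ell}&=aR_\ell-\eta\nu\,\mathbb E[x_\ell^{k+1}x_\ell^k],\\ A_{U,\ell}&=aR_\ell+c^2A_{V,\ell}-\eta\nu\,\mathbb E[h_\ell^{k+1}h_\ell^k],\\ A_{M,\ell}&=A_{U,\ell}\,\mathbb P(u_\ell^{k+1}>0,\ u_\ell^k>0)-\eta\nu\,\mathbb E[\varphi_\ell^{k+1}\varphi_\ell^k].\end{aligned} \tag{19}$$

For the last line, $\varphi^{k+1}$ is Lipschitz in $\zeta_M^k$ when the other generators are fixed. Its regression coefficient in (11) is therefore its expected derivative, by conditional Gaussian integration by parts.

The same substitution gives the coefficients needed in (18):

$$\begin{aligned}{}[h_\ell^{k+1}:\zeta_{U,j}^k]&=a(R_\ell+cA_{V,\ell})\qquad(j>\ell),\\ [h_\ell^{k+1}:\zeta_{U,\ell}^k]&=aR_\ell+c^2A_{V,\ell},\\ [x_L^{k+1}:\zeta_{U,j}^k]&=a(R_j+cA_{V,j}).\end{aligned} \tag{20}$$

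Lemma 4 and (12) imply $|R_\ell|\lesssim\ell/L$ and $\|x_\ell^s-x_0^s\|\lesssim\sqrt{\ell/L}$. The shared positional vector gives $\mathbb E[x_0^{k+1}x_0^k]=1$. We can therefore fix a small $\gamma>0$ such that, in both runs and for all $\ell\le\gamma L$ and $k<K$,

$$\mathbb E[x_\ell^{k+1}x_\ell^k]\ge\tfrac34,\qquad |aR_\ell|\le\tfrac14\eta\nu,\qquad A_{V,\ell}\le-\tfrac12\eta\nu. \tag{21}$$

**Lemma 9 (Lower gap bounds).** *There are constants $\kappa>0$ and $L_0$ such that, for $L\ge L_0$, a constant fraction of layers satisfy $\tau_{K,\ell}\gtrsim\varepsilon_K$. If also $K\ge1$, $\Delta\le\kappa$ and $\nu c^2<\kappa\sigma$, then $\mathcal D_K\gtrsim\sigma\sqrt{\varepsilon_{K-1}}$.*

*Proof.* We choose $\kappa<1$ small in Case 2, after $\gamma$ has been fixed.

*Case 1: $\Delta>\kappa$.* Here $\varepsilon_K\lesssim\Delta$, and Lemma 5 suffices.

*Case 2: $\Delta\le\kappa$ and $\nu c^2<\kappa\sigma$.* Here $\Gamma\asymp\sigma$, and both $\nu|c|$ and $\nu|\tilde c|$ are at most $2\sqrt\kappa$. The following estimates hold for both runs.

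We have $h^s=x^s+c\xi_V^s+O(\sqrt\kappa)$ in $L^2$, and $\mathbb E[x^s\xi_V^t]=O(a)$. Since $a\le\nu$, for $\ell\le\gamma L$ and small $\kappa$,

$$\mathbb E[h_\ell^{k+1}h_\ell^k]=(1+c^2)\,\mathbb E[x_\ell^{k+1}x_\ell^k]+O(\sqrt\kappa)\ge\tfrac12.$$

Eqs. (19) and (21) give $A_{U,\ell}\le0$. Since ReLU is nonnegative, they also give $A_{M,\ell}\le0$. Thus $R_\ell\le-\eta\ell/(2L)$.

Define

$$J_k=\{\ell:\ 2^{-k-1}\gamma L<\ell\le2^{-k}\gamma L\}.$$

For $L\ge L_0$, each of $J_0,\ldots,J_K$ contains a constant fraction of the layers. Since $|cA_{V,\ell}|\lesssim\sqrt\kappa$, we may choose $\kappa$ so that $|R_\ell+cA_{V,\ell}|\gtrsim1$ on their union.

Every layer in $J_{k+1}$ precedes every layer in $J_k$. Eq. (18) and the first line of (20) therefore give

$$\tau_{k+1,\ell}^2\gtrsim a^2\sum_{j\in J_k}\tau_{k,j}\gtrsim\sigma^2\min_{j\in J_k}\tau_{k,j}\qquad(\ell\in J_{k+1}).$$

Together with Lemma 5, this proves inductively that $\tau_{k,\ell}\gtrsim\varepsilon_k$ on $J_k$.

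For $K\ge1$, apply (18) with $z=x_L^K$, $\beta=1$ and $W=0$. The last line of (20) yields

$$\mathcal D_K^2\gtrsim a^2\sum_{j\in J_{K-1}}\tau_{K-1,j}\gtrsim\sigma^2\varepsilon_{K-1}.$$

*Case 3: $\nu c^2\ge\kappa\sigma$.* Here $\Gamma\asymp\nu c^2$ and $a\le\nu c^2/\kappa$. Choose a constant $\gamma'\le\gamma$ such that $|aR_\ell|\le\eta\nu c^2/4$ for $\ell\le\gamma'L$ in both runs.

Since $|\tilde c|\ge|c|$, Eq. (21) shows that the second coefficient in (20) has magnitude at least $\eta\nu c^2/4$ in both runs. Hence

$$\tau_{k+1,\ell}\gtrsim\Gamma\sqrt{\tau_{k,\ell}}\qquad(\ell\le\gamma'L).$$

Together with Lemma 5, this gives $\tau_{K,\ell}\gtrsim\varepsilon_K$ on these layers. □

### C.5 Proofs of the main results

*Proof of Theorem 1.* For ReLU, Lemmas 7 and 9 give $\mathcal H_K\asymp\varepsilon_K$, which is (4). For smooth activations, combine Lemmas 5 and 7. □

*Proof of Theorem 2.* Here $\Gamma=\sigma$ and $\Delta=a=\nu\sigma^2\le\sigma^2$. Thus $\varepsilon_k\asymp\sigma^2\nu^{2^{-k}}$. For large $L$, the additional conditions of Lemma 9 hold. Since $\Delta\le\sigma\sqrt{\varepsilon_{K-1}}$, Lemmas 7 and 9 give

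$$\mathcal D_K\asymp\sigma\sqrt{\varepsilon_{K-1}}\asymp\sigma^2\nu^{2^{-K}}=L^{-\alpha+(1-\alpha)(1-2^{-K})}.$$

Theorem 1 gives the same order for $\mathcal H_K$. □

*Proof of Corollary 1.* Apply (4) with $\Delta=\rho$. Under Depth-μP, $1\le\Gamma\le2$. Under CompleteP, $\Gamma^2\asymp L^{-1}+c^4$, and the contribution of $L^{-1}$ is $O(\rho)$ because $L^{-1}\le\rho$. □
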